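\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Agg}{\mathit{agg}}
\newcommand{\Par}{\mathit{par}}
\newcommand{\GAP}{\mathrm{GAP}}
\newcommand{\BFS}{\mathrm{BFS}}

\begin{document}

\title{The Ceiling of Tree-based Counting\\ in Sparse Random Networks under Churn}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network can be counted over a spanning tree by letting each node report one plus the sum of its children's reports. We ask how high such a count can go under churn. The network is an Erd\H{o}s--R\'enyi graph of expected size $N$ and fixed mean degree $\lambda>1$, with Poisson joins and exponential lifetimes. Nodes update at Poisson times, on average $r\ge1$ times per lifetime. We prove that, for fixed $r$, the long-run mean count at the root is bounded independently of $N$. This holds for every way of choosing parents that does not foresee the future. We also determine the ceiling as $N\to\infty$, up to factors polynomial in $r$. Over all parent rules it is $e^{r(\lambda-1-\ln\lambda)}$, attained by a breadth-first tree that is repaired instantly. Over rules in which a node sees only its neighbours, and only when it joins or updates, it is $e^{r(2\sqrt\lambda-2-\ln\lambda)}$, attained by the GAP protocol.
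\end{abstract}

\section{Introduction}

Aggregation over a tree is exact once the network has stopped changing. When nodes keep joining and failing, partial sums are lost or counted twice on their way to the root. Krishnamurthy et al.\ \cite{KAADSW} studied this error with a master-equation model and by simulation. In one of their runs, with mean degree $8$ and one update per node lifetime, a network of $100{,}000$ nodes is counted as $122$. What would the root have reported for a billion nodes? A fixed fractional loss per hop would give a count that grows as a power of the network size, provided the loss is small enough. In this paper we show that the count saturates instead, at every fixed update rate $r\ge1$, and that better tree maintenance cannot prevent this.

\paragraph{The Protocol.}
The protocol of \cite{KAADSW} is GAP \cite{GAP}, which builds on the breadth-first search (BFS) algorithm of Dolev, Israeli and Moran \cite{DIM}. It has two parts. A Bellman--Ford rule selects a parent for each node, and a summation rule sets a node's aggregate to one plus the aggregates of its children. We keep the summation rule and let the parent rule vary. A general rule may use the whole history of the network and may change any parent after any event. A \emph{local} rule, such as that of GAP, acts at a node only when the node joins or updates, and sees only its neighbours.

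\paragraph{The Results.}
Fix the mean degree $\lambda>1$ and the ratio $r\ge1$ of update rate to failure rate, and put
\[
I(\mu)=\mu-1-\ln\mu .
\]
Theorem~\ref{thm:main} bounds the mean count uniformly over all network sizes and all parent rules. For large networks, and up to factors polynomial in $r$, the best rule counts to $e^{rI(\lambda)}$ and the best local rule counts to $e^{2rI(\sqrt\lambda)}$. At $\lambda=8$ these are about $e^{4.92r}$ and $e^{1.58r}$. GAP attains the local ceiling. In this limit, then, unbounded memory and message size can improve its choice of parents by at most a polynomial factor, while global knowledge is worth an exponential one.

\paragraph{The Method.}
A report that is $j$ hops from the root advances at rate $r$, and its remaining route breaks at rate $j$. It therefore completes a route of length $k$ with probability roughly $\prod_{j\le k}r/(r+j)$, which eventually decays faster than the number $\lambda^k$ of routes grows. Under a local rule, news of the route must first travel down it, and the product is squared. This explains both exponents. The difficulty is that a broken route need not destroy a report. The report can be redirected, circulate in loops, be copied, and wait for new routes. We decompose its trajectory at the join that completes its final route, and we show by a moment bound that no rule can concentrate reports at favourable nodes.

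\paragraph{Related Work.}
The closest work is \cite{KAADSW}. Its analysis is heuristic, as its authors point out, and gives equations that are solved numerically for a given $N$. It models how instability passes from a node to its children, which is the effect behind the product above. It does not consider saturation or other parent rules, and we know of no earlier proof of a bound independent of $N$.

Bawa et al.\ \cite{Bawa} study worst-case guarantees for aggregation in dynamic networks, and Nyers and Jelasity \cite{NJ} compare trees with gossip experimentally. Mo et al.\ \cite{MBD} and Zainab et al.\ \cite{ZADB} analyse transient errors of tree-based collection, such as overestimates after a change of root. Becchetti et al.\ \cite{BCPTZ} prove expansion and flooding results in a churn model close to ours, with communication much faster relative to lifetimes. Augustine et al.\ \cite{APRU} estimate counts in expanders under linear churn per round by flooding minima of random variables, a method outside the class studied here. Adaptive routing to a target is studied in \cite{Basu,Akrida} for a fixed node set with randomly changing links. Our proofs use standard tools: the Mecke formula \cite{LP}, comparison with branching processes \cite{BJR}, and loop erasure \cite{Lawler}.

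\paragraph{Structure of Paper.}
Section~\ref{sec:model} defines the network, and Section~\ref{sec:proto} defines the protocols and states the theorem. Section~\ref{sec:rec} represents aggregates by trajectories. The upper bounds are proved in Section~\ref{sec:agg} and the lower bounds in Section~\ref{sec:low}. Section~\ref{sec:disc} discusses the scope of the result. Estimates that involve only the network are proved in the appendix.

\section{Network Model}
\label{sec:model}

Time is measured in mean lifetimes. Let $\lambda>1$, $r\ge1$, $N\ge2\lambda$ and $p=\lambda/N$. The graph $G(0)$ consists of a root $v_0$, which never fails. Other nodes join at the times of a Poisson process of rate $N$. A joining node is linked to each node present, independently, with probability $p$. It fails after an exponential time of mean $1$, and its links disappear with it. Every node, including the root, \emph{updates} at the times of an independent Poisson process of rate $r$. This is the independent-link form of the model in \cite{KAADSW}, where a joining node draws a Poisson($\lambda$) number of uniform neighbours.

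An \emph{activation} is a pair $(u,t)$ such that $u$ joins or updates at time $t$. Paths are always self-avoiding, and $|\gamma|$ is the number of links of a path $\gamma$. The letters $c,C$ denote positive constants that depend only on $\lambda$ and may change from line to line.

The non-root nodes, marked by their lifetimes and updates, form a Poisson process. The Mecke formula \cite{LP} computes the expectation of a sum over tuples of distinct nodes as an integral against their intensity, with the tuple added to an independent copy of the process. A statement about a \emph{given node} refers to the network with that node added. Activations of non-root nodes have intensity at most $(r+1)N$ per unit time. If joins had been running since time $-\infty$, the nodes alive at time $t$ would have total intensity $N$ and independent exponential ages of mean $1$. Our network is the part of this \emph{stationary network} that joins after time $0$.

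The analysis is governed by the sequence
\[
w_0=1,\qquad w_k=\prod_{j=1}^k\frac{r+1}{r+j}.
\]

\begin{proposition}\label{prop:w}
\leavevmode
\begin{enumerate}
\item The sequence $w_k$ is nonincreasing, $w_{a+b}\le w_aw_b$, $w_k\le(r+1)^k/k!$, and $\sum_kw_k\le r+3$.
\item For $\mu>1$, the maximum of $\mu^kw_k$ is attained at $k=\lceil(r+1)(\mu-1)\rceil$ and lies between $e^{(r+1)I(\mu)}$ and $\mu e^{(r+1)I(\mu)}$. Moreover,
\[
\sum_k(k+1)\lambda^kw_k\le Cr^2e^{rI(\lambda)},\qquad
\sum_k\lambda^kw_k^2\le Cre^{2rI(\sqrt\lambda)}.
\]
\item Let $y_1,\dots,y_k$ be alive at time $t$, with independent exponential ages of mean $1$ and independent updates at rate $r$. The probability that they have activations $(y_i,s_i)$ with $t>s_1>\dots>s_k$ is $w_k$.
\end{enumerate}
\end{proposition}

Let $H$ be the graph of all non-root nodes that ever exist and all links ever made between them. Let $B_m(z)$ be the ball of radius $m$ around $z$ in $H$. Call $z$ \emph{$m$-clean} if $B_m(z)$ induces a tree and none of its nodes, except possibly $z$, is linked to the root.

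\begin{proposition}\label{prop:ball}
For each integer $k\ge1$ there is a constant $C_k$, depending only on $k$ and $\lambda$, such that for a given node $z$ with lifetime $\ell$ and all $m\ge0$,
\[
\E|B_m(z)|^k\le(1+\ell)^kC_k^m,\qquad
\Pr(z\text{ is not $m$-clean})\le2p(1+\ell)^2C_2^m .
\]
\end{proposition}

Let $S_a(v,t)$ be the number of paths of length $a$ from $v$ in $G(t)$. A path $y_0,\dots,y_a$ of non-root nodes in $G(t)$ is \emph{timely at $t$} if there are activations $(y_1,s_1),\dots,(y_a,s_a)$ with $t>s_1>\dots>s_a$. News from $y_a$ could have travelled along such a path by time $t$. Let $Q_a(u,t)$ be the number of timely paths of length $a$ from $u$.

\begin{proposition}\label{prop:paths}
For a given non-root node $u$ alive at time $t$, let $\alpha_{a,k}$ be the supremum of $(\E S_a(v,t)^k)^{1/k}$ over $t$ and $v\in\{u,v_0\}$. Let $\beta_{a,k}$ be the supremum of $(\E Q_a(u,t)^k)^{1/k}$ over $t$. For integers $a\ge0$ and $k\ge1$,
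\[
\limsup_{N\to\infty}\alpha_{a,k}\le Ck\lambda^a,\qquad
\limsup_{N\to\infty}\beta_{a,k}\le k\sum_{j=0}^a\lambda^jw_j .
\]
For fixed $k,r,\lambda$ and all sufficiently large $N$, the sequence $(w_a\alpha_{a,k})_{a\ge0}$ is dominated by a summable sequence that does not depend on $N$.
\end{proposition}

\section{The Protocol}
\label{sec:proto}

Each node $v$ holds an aggregate $\Agg_v$, initially $1$, and a pointer $\Par_v$. The root points to itself. When $v$ updates, it first executes
\begin{equation}\label{eq:sum}
\Agg_v:=1+\sum\{\Agg_y\mid y\text{ is a current neighbour of }v\text{ and }\Par_y=v\}.
\end{equation}
A pointer to a failed node, or from a node to itself, has no effect.

A \emph{parent rule} $\Pi$ may reset the pointers of any non-root nodes after each join, failure or update. It may use $N$, $r$, $\lambda$, the entire history so far, and independent random bits. A rule is \emph{local} if it has the following form. Each node has a memory of unrestricted size. At an activation, the node computes its new memory and pointer from the time, fresh private random bits, and the identities, memories and registers of itself and its current neighbours. They change at no other time. Two rules are of particular interest.
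\begin{itemize}
\item $\GAP$. Each node stores a level, and the root has level $0$. At an activation, a non-root node points to a neighbour of least level and takes that level plus one. With no neighbours, it points to itself and takes level $\infty$. Ties are broken in any local way. This rule is local.
\item $\BFS$. After every event, each non-root node connected to the root points to a neighbour closest to the root in the current graph. This rule is not local.
\end{itemize}
The \emph{mean count} is
\[
A(\Pi,N)=\limsup_{T\to\infty}\frac1T\int_0^T\E\,\Agg_{v_0}(t)\,dt .
\]
For GAP this is the time average called $A_0$ in \cite{KAADSW}.

\begin{theorem}\label{thm:main}
Fix $\lambda>1$. There are constants $c,C>0$ such that, for every $r\ge1$:
\begin{enumerate}
\item $\displaystyle\sup_N\,\sup_\Pi A(\Pi,N)<\infty$.
\item $\displaystyle c\,e^{rI(\lambda)}\le\liminf_{N\to\infty}A(\BFS,N)\le\limsup_{N\to\infty}\,\sup_\Pi A(\Pi,N)\le Cr^6e^{rI(\lambda)}$.
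\item $\displaystyle c\,e^{2rI(\sqrt\lambda)}\le\liminf_{N\to\infty}A(\GAP,N)\le\limsup_{N\to\infty}\,\sup_{\Pi\text{ local}}A(\Pi,N)\le Cr^5e^{2rI(\sqrt\lambda)}$.
\end{enumerate}
\end{theorem}

One proposed remedy for the fragility of trees is to split each aggregate among several parents \cite{TAG}. It leaves the ceiling unchanged.

\begin{corollary}
The upper bounds of Theorem~\ref{thm:main} also hold if the rule assigns to each non-root node $y$ shares $\pi_y(v)\ge0$ with $\sum_v\pi_y(v)\le1$ in place of a pointer, and an update sets $\Agg_v:=1+\sum_y\pi_y(v)\Agg_y$, summed over the non-root neighbours of $v$.
\end{corollary}

\begin{proof}
Simulate the splitting protocol in memory. At each activation, let the node draw a fresh uniform variable. Until its next activation, it uses this variable to sample a pointer from its current shares, pointing to itself with the remaining probability. This is a parent rule, and it is local if the shares are chosen locally. Condition on everything except the uniform variables. A node's pointer depends only on its latest variable, and its aggregate only on earlier variables, so the two are independent. By induction, the conditional means of the aggregates obey the splitting recursion.
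\end{proof}

\section{The Record Model}
\label{sec:rec}

An update $(v,t)$ \emph{reads} the activation $(y,s)$ if $y$ contributes to the sum \eqref{eq:sum} at that update and $(y,s)$ is the latest activation of $y$. A \emph{record} with $m$ hops is a sequence of activations
\[
R=\bigl((u_0,t_0),\dots,(u_m,t_m)\bigr)
\]
in which each reads the one before. It hops from $u_{i-1}$ to $u_i$ at time $t_i$. It is \emph{held} by $u_m$ from $t_m$ until $u_m$ next updates or fails. By induction, $\Agg_v(t)$ is the number of records held by $v$ at time $t$.

A \emph{delivery} is a record with at least one hop that ends at the root. The root is never read, so it occurs only at the end of a record. Let $D_T$ be the number of deliveries made by time $T$. Each is held for an independent exponential time of mean $1/r$, so
\begin{equation}\label{eq:flux}
A(\Pi,N)\le1+\limsup_{T\to\infty}\frac{\E D_T}{rT}.
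\end{equation}

Under any rule, a record held by a non-root node is read at rate at most $r$, overwritten at rate $r$, and lost by failure at rate $1$. Given the past, it is therefore read at most $\rho=r/(r+1)$ times in expectation, and at least $j$ times with probability at most $2^{-j}$. In particular,
\begin{equation}\label{eq:first}
\E\,\#\{\text{$m$-hop records starting at non-root nodes by time }T\}\le(r+1)NT\rho^m .
\end{equation}
To control long trajectories we give an $m$-hop record the \emph{weight} $\theta^m$, where
\[
\theta=\rho^{-1/3},\qquad e^{1/(6r)}\le\theta\le1+\frac1{3r}.
\]

\paragraph{Following a path.}
Let $R$ be held by a non-root node at a stopping time $\tau$. Its \emph{continuations} are $R$ itself and the records obtained from $R$ by hops after $\tau$. Let $\gamma=(\gamma_k,\dots,\gamma_0)$ be a path in $G(\tau)$ with $\gamma_0=v_0$ and $k\ge1$. A continuation \emph{follows} $\gamma$ if, after $\tau$, it makes the hops $\gamma_k\to\gamma_{k-1},\dots,\gamma_1\to\gamma_0$ in this order. Other hops may come before and between these.

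\begin{proposition}\label{prop:follow}
Let $R$ and $\gamma$ be determined by the history up to $\tau$, and let $R$ have weight $g$. Conditionally on that history:
\begin{enumerate}
\item The expected total weight of delivered continuations that follow $\gamma$ is at most $gw_k$. Their expected number is at most $w_k$.
\item The expected total weight of continuations held by non-root nodes at time $\tau+s$ is at most $ge^{s/3}$. This remains true given all future joins, failures and links.
\end{enumerate}
\end{proposition}

\begin{proof}
Match the hops of each continuation greedily against those of $\gamma$. Say that it is at stage $j$ if $j$ hops of $\gamma$ remain. A continuation of weight $h$ at stage $j$, held by a non-root node, has value $hw_j$ if $\gamma_1,\dots,\gamma_j$ are all alive. A delivery at stage $0$ keeps its weight as its value forever. All other continuations have value $0$.

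Reading a held continuation of value $0$ creates another of value $0$, because the failed node of $\gamma$ can never be passed. A continuation of positive value, held by a non-root node, has the following gain and loss terms:
\[
\begin{array}{ll}
\text{a gain of at most }\theta hw_{j-1}&\text{at rate at most $r$, when it is read;}\\
\text{a loss of }hw_j&\text{at rate $r$, when its holder updates;}\\
\text{a loss of }hw_j&\text{at rate $j$, when one of $\gamma_1,\dots,\gamma_j$ fails.}
\end{array}
\]
Failure of the holder can only add to the loss. Since $\theta rw_{j-1}\le(r+1)w_{j-1}=(r+j)w_j$, the total value has nonpositive drift. It is nonnegative, so by localization and Fatou's lemma it is a supermartingale. It starts at $gw_k$, which proves the bound on weight. Every continuation has weight at least $g$, which gives the bound on number.

For part 2, conditioning on all joins, failures and links leaves the updates Poisson with rate $r$. The total held weight then has drift at most $r(\theta-1)\le1/3$ times itself.
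\end{proof}

\paragraph{Records cannot be concentrated.}
A rule could try to steer records towards nodes with unusually many paths. The next estimate limits the gain. For a nonnegative function $F$ of activations, write
\[
\|F\|_s=\Bigl(\frac1{NT}\,\E\sum_\xi F(\xi)^s\Bigr)^{1/s}.
\]
Here and below, $\xi$ ranges over the activations of non-root nodes in $[0,T]$. Let $X(\xi)$ be the total weight of the records ending at $\xi$. It is at least the aggregate $\Agg(\xi)$ computed there.

\begin{proposition}\label{prop:spread}
There is an integer $q=q(r,\lambda)$ with $4r\le q\le Cr$ such that, with $q'=q/(q-1)$,
\[
\|X\|_{q'}\le Cr^3
\]
for every parent rule and all $N$ and $T$.
\end{proposition}

\begin{proof}
Let $n_m(\xi)$ count the $m$-hop records ending at $\xi$. By \eqref{eq:first}, $\|n_m\|_1\le(r+1)\rho^m$. We prove a crude bound in a higher norm and interpolate.

Let $n_m(o)$ count the $m$-hop records starting at the non-root node $o$, and let $n_m(o,\xi)$ count those among them that end at $\xi$. Arrange the records starting at $o$ in a tree. The children of its top vertex are the activations of $o$, and the children of a record are its one-hop extensions. Number siblings $1,2,\dots$ in order of creation. Applying $(\sum_ja_j)^2\le2\sum_jj^2a_j^2$ at every vertex gives
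\[
n_m(o)^2\le\sum_R\prod_{i=0}^m2j_i(R)^2 ,
\]
where $R$ ranges over the $m$-hop records from $o$ and $j_i(R)$ is the sibling number of its $i$-hop prefix. A node has a $j$th activation with probability $\rho^{j-1}$. A record has a $j$th extension with conditional probability at most $2^{-j}$. Summing over the nodes that join by time $T$,
\[
\E\sum_on_m(o)^2\le NT\Bigl(\sum_j2j^2\rho^{j-1}\Bigr)\Bigl(\sum_j2j^22^{-j}\Bigr)^m\le4(r+1)^3\,12^mNT .
\]

For $\xi=(u,t)$ put $b_m(\xi)=|B_m(u)|$. An $m$-hop record ending at $\xi$ starts in $B_m(u)$, so $n_m(\xi)^2\le b_m(\xi)\sum_on_m(o,\xi)^2$. Also $\sum_\xi n_m(o,\xi)^2\le n_m(o)^2$. Hence $\|n_m/\sqrt{b_m}\|_2^2\le4(r+1)^312^m$. A node with lifetime $\ell$ has on average $1+r\ell$ activations, so Proposition~\ref{prop:ball} gives $\|b_m\|_2^2\le CrC_2^m$. By H\"older's inequality,
\[
\|n_m\|_{4/3}\le\bigl\|n_m/\sqrt{b_m}\bigr\|_2\,\bigl\|\sqrt{b_m}\bigr\|_4\le Cr^2K^m
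\]
for some $K\ge1$ depending only on $\lambda$.

Take $q=\lceil24r\ln(2K)\rceil$, so that $(2K)^{4/q}\le\theta$. Since $\rho\ge1/2$ and $\rho=\theta^{-3}$,
\[
\|n_m\|_{q'}\le\|n_m\|_1^{1-4/q}\|n_m\|_{4/3}^{4/q}\le Cr^2\rho^m(2K)^{4m/q}\le Cr^2\theta^{-2m}.
\]
As $X=\sum_m\theta^mn_m$, we obtain $\|X\|_{q'}\le Cr^2\sum_m\theta^{-m}\le Cr^3$.
\end{proof}

We keep this $q$ from now on, and note that $(r+1)^{1/q}\le2$.

\section{Aggregation}
\label{sec:agg}

\paragraph{Arbitrary rules.}
Let $W_T\ge D_T$ be the total weight of the deliveries made by time $T$.

\begin{proposition}\label{prop:all}
$\displaystyle\limsup_{N\to\infty}\,\sup_{\Pi,T}\frac{\E W_T}{T}\le Cr^7e^{rI(\lambda)}$.
\end{proposition}

\begin{proof}
Let $R=((u_i,t_i))_{i\le m}$ be a delivery. Erase its loops by setting $i_0=0$ and $i_{l+1}=1+\max\{i:u_i=u_{i_l}\}$, until the root is reached. Put $P_l=u_{i_l}$ and $\tau_l=t_{i_l}$. The nodes $P_0,\dots,P_n=v_0$ are distinct. For $l<n$, the node $P_l$ is alive on $[\tau_l,\tau_{l+1}]$, and $R$ hops from $P_l$ to $P_{l+1}$ at time $\tau_{l+1}$.

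Let $\sigma_l$ be the latest join time among $P_l,\dots,P_{n-1}$. Take the least $l$ with $\sigma_l<\tau_{l+1}$, noting that $l=n-1$ qualifies. If $l\ge1$, then $\sigma_{l-1}>\tau_l$ by minimality, since joins and updates almost surely do not coincide. As $P_{l-1}$ joined before $\tau_l$, this gives $\sigma_l=\sigma_{l-1}>\tau_l$. One of two cases therefore occurs.
\begin{itemize}
\item[(A)] $l=0$ and $\sigma_0\le\tau_0$. The path $P_0,\dots,P_n$ is present when $R$ starts, and $R$ follows it.
\item[(B)] $\tau_l<\sigma_l<\tau_{l+1}$. The record passes through the activation $(P_l,\tau_l)$. Later, at time $\sigma_l$, the join of an interior node completes the path $P_l,\dots,P_n$. The record $R$ is a continuation of its prefix held at $\sigma_l$, and it follows this path.
\end{itemize}
In both cases the nodes of the path are alive at the stated time, because they have joined and $R$ hops from them later.

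\emph{Case (A).} The expected number of paths of length $k$ from a given node to the root is at most $N^{k-1}p^k$. By Proposition~\ref{prop:follow}(1), the expected weight in this case is at most $(r+1)T\sum_k\lambda^kw_k$.

\emph{Case (B).} For $\xi=(u,t)$, let $Z_\xi(\sigma)$ be the total weight of the records through $\xi$ that are held by non-root nodes at time $\sigma$. Proposition~\ref{prop:follow}(1) bounds the expected weight in this case by
\begin{equation}\label{eq:B}
\E\sum_{\xi=(u,t)}\ \sum_{\text{joins }\sigma>t}Z_\xi(\sigma-)\sum_\gamma w_{|\gamma|},
\end{equation}
where $\gamma$ ranges over the paths from $u$ to $v_0$ in $G(\sigma)$ with the new node in their interior. Such a path consists of an existing path of length $a$ from $u$, an existing path of length $b$ from $v_0$, and two new links. Define
\[
Y(u,\sigma)=\sum_{a,b\ge0}w_{a+b}\,S_a(u,\sigma)\,S_b(v_0,\sigma),
\]
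with $Y=0$ once $u$ has failed. Joins occur at rate $N$, two specified links are made with probability $p^2$, and $w_{a+b+2}\le w_{a+b}$. So \eqref{eq:B} is at most
\[
\frac{\lambda^2}N\int_0^\infty\E\sum_{\xi=(u,t)}Z_\xi(t+s)Y(u,t+s)\,ds
\le\frac{\lambda^2}N\int_0^\infty e^{s/3}\,\E\sum_{\xi=(u,t)}X(\xi)Y(u,t+s)\,ds .
\]
The inequality is Proposition~\ref{prop:follow}(2), which applies because $Y$ depends only on joins, failures and links.

For a given node alive at time $\sigma$, the Minkowski and Cauchy--Schwarz inequalities give
\[
(\E Y(u,\sigma)^q)^{1/q}\le\eta_N:=\sum_{a,b}w_{a+b}\,\alpha_{a,2q}\,\alpha_{b,2q}.
\]
Given the history up to $t$, the node $u$ survives to $t+s$ with probability $e^{-s}$. Hence
\[
\|X\,\one_{\{u\text{ alive at }t+s\}}\|_{q'}=e^{-s/q'}\|X\|_{q'},\qquad
\|Y(u,t+s)\|_q\le2e^{-s/q}\eta_N .
\]
By H\"older's inequality and Proposition~\ref{prop:spread}, \eqref{eq:B} is at most
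\[
2\lambda^2T\,\|X\|_{q'}\,\eta_N\int_0^\infty e^{-2s/3}\,ds\le Cr^3\eta_NT .
\]
The number $\eta_N$ depends on neither $\Pi$ nor $T$. Since $w_{a+b}\le w_aw_b$, Proposition~\ref{prop:paths} allows us to take the upper limit term by term:
\[
\limsup_{N\to\infty}\eta_N\le Cq^2\sum_k(k+1)\lambda^kw_k\le Cr^4e^{rI(\lambda)}.
\]
Adding the two cases completes the proof.
\end{proof}

With \eqref{eq:flux}, this proves the upper bound in part 2 of Theorem~\ref{thm:main}. It also bounds $\sup_\Pi A(\Pi,N)$ for all $N$ beyond some $N_0(r,\lambda)$. For smaller $N$, \eqref{eq:flux} and \eqref{eq:first} give $A(\Pi,N)\le1+(r+1)N$. This proves part 1.

\paragraph{Local rules.}
A delivery reaches the root over some link. Under a local rule, the record behaves as if this link were absent until it meets news of the link. We cut the record at that point.

\begin{proposition}\label{prop:local}
$\displaystyle\limsup_{N\to\infty}\,\sup_{\Pi\text{ local},\,T}\frac{\E D_T}{T}\le Cr^6e^{2rI(\sqrt\lambda)}$.
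\end{proposition}

\begin{proof}
Fix integers $M,L\ge1$. The \emph{gate} of a delivery is its last non-root node. Call a node $z$ \emph{regular} if
\begin{itemize}
\item[(i)] $z$ is $(M+L)$-clean, and
\item[(ii)] $H$ has no path $z,z_1,\dots,z_{M+L}$ such that $z_{M+1},\dots,z_{M+L}$ have activations at decreasing times within the life of $z$.
\end{itemize}
We divide the deliveries into three classes.

\emph{More than $M$ hops.} There are at most $\theta^{-M}W_T$ such deliveries.

\emph{At most $M$ hops and an irregular gate.} A delivery at a specified root update is determined by its sequence of nodes. So each root update receives at most $M|B_M(z)|^M$ deliveries with gate $z$ and at most $M$ hops. The link from $z$ to the root and the root's updates are independent of $B_M(z)$ and of regularity. The expected size of this class is therefore at most
\begin{equation}\label{eq:irr}
NT\cdot p\cdot rM\,\sup\E\bigl[\ell\,|B_M(z)|^M\one_{\{z\text{ irregular}\}}\bigr],
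\end{equation}
where $\ell$ is the exponential lifetime of $z$ and the supremum is over its join time. There are at most $|B_M(z)|^M$ choices for $z_1,\dots,z_M$ in (ii). Apply the Mecke formula to the other $L$ nodes and use Proposition~\ref{prop:ball}:
\[
\Pr(z\text{ irregular}\mid\ell)\le2p(1+\ell)^2C_2^{M+L}+\min\Bigl\{1,\ (1+\ell)^MC_M^M\frac{(\lambda(r+1)\ell)^L}{L!}\Bigr\}.
\]
By dominated convergence, the mean of this bound tends to $0$ as $N\to\infty$ and then $L\to\infty$. By Cauchy--Schwarz and Proposition~\ref{prop:ball}, so does \eqref{eq:irr} divided by $T$.

\emph{At most $M$ hops and a regular gate.} For each $z$, consider a second run in which the link between $z$ and the root is absent. All nodes, clocks, other links and private random bits stay the same. Let $\Agg^z(\xi)$ be the aggregate computed at $\xi$ in that run. Call an activation \emph{affected} if the resulting memory or registers differ between the two runs. No activation before the join of $z$ is affected.

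Let $R$ be a delivery of this class, with gate $z$. Its non-root nodes lie in $B_M(z)$. Let $\xi=(u,t)$ be its first activation that is affected or belongs to $z$, and let $R'$ be its prefix ending at $\xi$. The earlier activations of $R$ set the same pointers in both runs. Hence $R'$ is a record in both runs.

We claim that the path $\gamma$ from $u$ to $z$ in the tree $B_M(z)$ is timely at $t$. This is trivial if $u=z$, so assume that $u\ne z$. Let $f(y)$ be the time of the first affected activation of a node $y$. If $y\notin\{z,v_0\}$, then just before $f(y)$ it has the same state and the same neighbours in both runs. By locality, some neighbour $y'$ has $f(y')<f(y)$. Iterating gives a path $u=y_0,y_1,\dots$ with $t\ge f(y_0)>f(y_1)>\cdots$, which stops on first reaching $z$ or $v_0$. All these times lie within the life of $z$.

Suppose this path reaches distance $M+L$ from $z$ in $H$. Up to the first such moment it lies in the tree $B_{M+L}(z)$. Its last $L$ nodes then have depths $M+1,\dots,M+L$ along one branch, contrary to (ii). So the path stays in the ball, where no node but $z$ is linked to the root. It therefore ends at $z$ and equals $\gamma$.

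After time $t$, the record $R$ travels inside the tree from $u$ to $z$ and then hops to the root. It therefore follows the path $\gamma v_0$. Each node of $\gamma$ has an activation by time $t$ and is alive later, so $\gamma$ lies in $G(t)$. This proves the claim.

Every delivery of this class is thus accounted for by a node $z$ linked to the root, an activation $\xi=(u,t)$, a record $R'$ ending at $\xi$ in both runs, and a timely path $\gamma$ from $u$ to $z$ of length at most $M$. We now drop the requirement that $z$ be regular. The remaining conditions are determined by the history up to $t$, so Proposition~\ref{prop:follow}(1) applies to $R'$ and $\gamma v_0$. There are at most $\Agg^z(\xi)$ choices of $R'$, and $w_{|\gamma|+1}\le w_{|\gamma|}$. Writing $z\sim v_0$ when $z$ is linked to the root, the expected size of the class is at most
\[
\E\sum_z\one_{\{z\sim v_0\}}\,\Phi_z,\qquad
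\Phi_z=\sum_\xi\Agg^z(\xi)\sum_\gamma w_{|\gamma|},
\]
with $\gamma$ ranging over the timely paths just described.

The variable $\Phi_z$ does not depend on the link between $z$ and $v_0$. When that link is absent, $\Agg^z=\Agg$. Put $U(u,t)=\sum_{k\le M}w_kQ_k(u,t)$. Then
\[
\E\sum_z\one_{\{z\sim v_0\}}\Phi_z
=\frac p{1-p}\,\E\sum_z\one_{\{z\not\sim v_0\}}\Phi_z
\le2p\,\E\sum_\xi\Agg(\xi)U(\xi)
\le2\lambda T\,\|X\|_{q'}\|U\|_q .
\]
Now $\|U\|_q\le2\sum_{k\le M}w_k\beta_{k,q}$. By Propositions~\ref{prop:paths} and~\ref{prop:w}, the upper limit of this bound as $N\to\infty$ is at most
\[
2q\sum_kw_k\sum_{j\le k}\lambda^jw_j
\le2q\Bigl(\sum_iw_i\Bigr)\Bigl(\sum_j\lambda^jw_j^2\Bigr)
\le Cr^3e^{2rI(\sqrt\lambda)}.
\]
By Proposition~\ref{prop:spread}, the third class contributes at most $Cr^6e^{2rI(\sqrt\lambda)}$ per unit time in the limit, whatever $M$ and $L$ are.

All three bounds are uniform in the local rule and in $T$. Let $N\to\infty$, then $L\to\infty$, and then $M\to\infty$. The first class vanishes by Proposition~\ref{prop:all}, and only the third remains.
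\end{proof}

With \eqref{eq:flux}, this proves the upper bound in part 3 of Theorem~\ref{thm:main}.

\section{Attaining the Ceiling}
\label{sec:low}

For the lower bounds it suffices to count records that go straight to the root.

\begin{proposition}\label{prop:low}
\begin{align}
\liminf_{N\to\infty}A(\BFS,N)&\ge1+\sum_{k\ge1}\lambda^k\rho^{k-1}w_k,\label{eq:lowB}\\
\liminf_{N\to\infty}A(\GAP,N)&\ge1+\sum_{k\ge1}\lambda^k\rho^{k-1}w_kw_{k-1}.\label{eq:lowG}
\end{align}
\end{proposition}

\begin{proof}
A \emph{ladder} at time $t_0$ is a sequence $v_1,\dots,v_k$ of distinct non-root nodes such that:
\begin{itemize}
\item for $1\le j\le k$, the node $v_j$ is linked to $v_{j-1}$ and alive at $t_{j-1}$, where $t_j$ denotes the time of the last activation of $v_j$ before $t_{j-1}$;
\item $v_1,\dots,v_{k-1}$ all joined before $t_k$.
\end{itemize}
The ladder is \emph{informed} if the path $v_k,\dots,v_1$ is timely at $t_k$. It is \emph{clean} if $v_1$ is $2k$-clean.

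We first count ladders in the stationary network. In the Mecke formula, each node and its link contribute a factor $Np=\lambda$. Now run time backwards from $t_0$. At stage $j<k$ we must meet an update of $v_j$ before the join of any of $v_1,\dots,v_j$, which has probability $r/(r+j)$. At stage $k$ we must meet an activation of $v_k$ before the join of any of $v_1,\dots,v_{k-1}$, which has probability $(r+1)/(r+k)$. By memorylessness, the expected number of ladders is $\lambda^k\rho^{k-1}w_k$. Continuing backwards from $t_k$, Proposition~\ref{prop:w}(3) gives an extra factor $w_{k-1}$ for informed ladders. In our network the expectations increase to these values as $t_0\to\infty$.

At most $|B_k(v_1)|^k$ ladders of length $k$ start at $v_1$. In the stationary network the root has $\lambda$ neighbours on average, and their lifetimes are sums of two independent exponentials. By Cauchy--Schwarz and Proposition~\ref{prop:ball}, the expected number of ladders that are not clean is $O(N^{-1/2})$ for fixed $k$, uniformly in $t_0$.

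In a clean ladder, $v_{j-1}$ is the only neighbour of $v_j$ from which the root can be reached in at most $j-1$ steps, even using links from different times. Under BFS, the path $v_j,\dots,v_0$ is present at $t_{j-1}$, so $v_j$ points to $v_{j-1}$ at that time.

Under GAP, suppose that the ladder is also informed. Then there are activations $(v_j,s_j)$ with $s_1<\dots<s_k=t_k$, and the intervals $[s_j,t_j]$ are nested. By induction on $j$, the level of $v_j$ is at most $j$ throughout $[s_j,t_j]$. So the parent that $v_j$ chooses at $t_j$ has level at most $j-1$. By induction over activations, every finite level is the length of a walk to the root along past or present links. The parent is therefore $v_{j-1}$, and it is unchanged until $t_{j-1}$.

In both cases, $((v_k,t_k),\dots,(v_1,t_1))$ is a record held at time $t_0$ by a child of the root. Distinct ladders give distinct records. If $h(s)$ is the expected sum of the aggregates of the root's children at time $s$, then
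\[
\E\,\Agg_{v_0}(t)=1+\int_0^tre^{-r(t-s)}h(s)\,ds .
\]
Keep finitely many lengths $k$, let $t\to\infty$ and then $N\to\infty$, and finally include all lengths.
\end{proof}

Take the single term $k=\lceil(r+1)(\mu-1)\rceil$, with $\mu=\lambda$ in \eqref{eq:lowB} and $\mu=\sqrt\lambda$ in \eqref{eq:lowG}. Then $\rho^{k-1}\ge e^{-2(\mu-1)}$ and $w_{k-1}\ge w_k$. Proposition~\ref{prop:w}(2) gives both lower bounds and completes the proof of Theorem~\ref{thm:main}.

\paragraph{Comparison with Simulation.}
For $r=1$ and $\lambda=8$, the right side of \eqref{eq:lowG} is
\[
1+8+21.33+28.44+22.76+12.14+4.62+1.32+0.29+\dots\approx100 .
\]
At $N=10^5$, the simulation in \cite{KAADSW} gives $122$ and the model of that paper gives $201$. Our series is only a lower bound for $N\to\infty$, and it omits redirected records. Still, the comparison suggests that most of the simulated count is explained by a quantity that does not depend on $N$.

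\section{Discussion}
\label{sec:disc}

At a fixed update rate, the mean count stays bounded however large the network becomes. Tree maintenance determines the exponent of this ceiling, and among local rules the Bellman--Ford rule of GAP already has the best exponent. Proposition~\ref{prop:all} also shows where the count comes from. For large $N$, records with more than $M$ hops contribute an amount exponentially small in $M$, although the typical depth of a BFS tree is of order $\log N$.

The theorem concerns the summation rule \eqref{eq:sum}, in a network where links are created only by joins. It does not cover protocols that rewire the network, rescale their sums, or flood duplicate-insensitive summaries as in \cite{APRU}. Boundedness holds for all $N$, but the two exponents are proved with $N\to\infty$ taken first. We have not shown that $A(\GAP,N)$ converges as $N\to\infty$, and we have not optimized the powers of $r$. Finding the limit, if it exists, would require an exact account of the redirected records.

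\section{Appendix}

\subsection{Estimation of $w_k$ (Proposition~\ref{prop:w})}

The ratios $w_{k+1}/w_k=(r+1)/(r+1+k)$ decrease from $1$ and are at most $(r+1)/(r+2)$ for $k\ge1$. Together with $r+j\ge j$, this gives part 1.

For part 2, put $n=r+1$ and $h(y)=\ln(\mu/(1+y))$, so that $\ln(\mu^kw_k)=\sum_{j=0}^{k-1}h(j/n)$. The positive terms are those with $j<n(\mu-1)$, which locates the maximum. Since $h$ decreases, their sum exceeds $n\int_0^{\mu-1}h(y)\,dy=nI(\mu)$ by an amount between $0$ and $\ln\mu$. For $k\ge2\mu n$, the sequence $\mu^kw_k$ at least halves at each step. The two sums are bounded by taking $\mu=\lambda$ and $\mu=\sqrt\lambda$.

For part 3, run time backwards and choose each $s_i$ as late as possible. Step $i$ succeeds if an activation of $y_i$, at rate $r+1$, is met before the join of any of $y_{i+1},\dots,y_k$, at total rate $k-i$. The product of the probabilities $(r+1)/(r+1+k-i)$ is $w_k$. \qed

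\subsection{Estimation of $B_m$ (Proposition~\ref{prop:ball})}

Explore $H$ breadth first from $z$. At a node with lifetime $\ell'$, the undiscovered neighbours are dominated by two independent Poisson families. Those present when the node joins have mean number $\lambda$, and their lifetimes are distributed as a sum $\Gamma$ of two independent exponentials of mean $1$. Those joining later have mean number $\lambda\ell'$ and exponential lifetimes, which are stochastically smaller than $\Gamma$.

The exploration is thus dominated by a branching process in which $z$ has Poisson($\lambda(1+\ell)$) children, and every other individual has an independent number $\nu$ of children with the mixed Poisson($\lambda(1+\Gamma)$) law. All moments of $\nu$ are finite. By convexity, the generation sizes $J_m$ satisfy $\E J_{m+1}^k\le\E\nu^k\,\E J_m^k$ for $m\ge1$. Minkowski's inequality gives the first bound.

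Given the exploration, each unexamined link inside $B_m(z)$, and each link from $B_m(z)$ to the root, is present with probability at most $p$. There are at most $2|B_m(z)|^2$ of these, which gives the second bound. \qed

\subsection{Estimation of $S_a$ and $Q_a$ (Proposition~\ref{prop:paths})}

The variable $S_a(v,t)^k$ counts ordered $k$-tuples of paths. Build such a tuple one path at a time and one step at a time, regarding $u$ and $v_0$ as already used. In the Mecke formula there are three kinds of step.
\begin{itemize}
\item[(a)] A step along a link already used has at most $2k$ choices, each with factor $1$.
\item[(b)] A step to a new node has factor at most $Np=\lambda$.
\item[(c)] A step along a new link to a node already used has at most $ka+2$ choices, each with factor $p$.
\end{itemize}
With $\kappa=(k+1)(\lambda+2)$, it follows that
\[
\alpha_{a,k}\le\bigl(2k+\lambda+(ka+2)p\bigr)^a\le\kappa^a(1+a/N)^a\le(2\kappa)^a+a!\,(2e\kappa/N)^a ,
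\]
using $a^a\le a!\,e^a$. For $N\ge4e\kappa(r+1)$ we obtain
\[
w_a\alpha_{a,k}\le\frac{(2\kappa(r+1))^a}{a!}+2^{-a},
\]
which is the required summable bound.

Now fix $a$ and $k$. Tuples with a step of kind (c) contribute $O(1/N)$, uniformly in $t$. In every other tuple the paths form a tree rooted at $v$. Each path runs down the tree formed by its predecessors for $a-j$ steps, in at most $k$ ways, and then visits $j$ new nodes. Hence
\[
\E S_a(v,t)^k\le\Bigl(k\sum_{j=0}^a\lambda^j\Bigr)^k+O(1/N).
\]
If a path is timely, its $j$ new nodes have activations at decreasing times before $t$. By Proposition~\ref{prop:w}(3), this replaces the factor $\lambda^j$ by $\lambda^jw_j$. Different paths have disjoint sets of new nodes, so the factors multiply, and
\[
\E Q_a(u,t)^k\le\Bigl(k\sum_{j=0}^a\lambda^jw_j\Bigr)^k+O(1/N).
\]
Taking $k$th roots gives both upper limits. \qed

\end{document}
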